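# Sharp noise margins of policy iteration and the Gauss–Newton method for discrete-time LQR

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cui and Jiang proved that policy iteration for the discrete-time linear quadratic regulator tolerates gain errors of order $h^{-1/2}$, where $h$ bounds the initial excess cost. This paper determines how far that bound can be improved. We consider any fixed controllable plant with $n$ states, $m$ independent inputs and positive definite weights, and we let $h\to\infty$. If $m<n$, the order $h^{-1/2}$ is exact for policy iteration. If the step size is free, as in the Gauss–Newton method, the largest tolerable error in the update direction has exact order $h^{-(n-1)/(2n-1)}$ for $1=m<n$, order $h^{-1/2}$ for $1<m<n$, and order one for $m=n$. For $m<n$, the impossibility result uses one constant error and also covers line search, momentum and averaging. Consequently, small-disturbance input-to-state stability with a threshold independent of the initial gain is attainable if and only if $m=n$, although it is known to hold for underactuated continuous-time plants. For the double integrator, the exact leading constant is also obtained.

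**Keywords** Policy optimization · Policy iteration (PI) · Input-to-state stability (ISS) · Noise margin · Lower bounds

## 1 Introduction

The linear quadratic regulator (LQR) is the standard test problem for the theory of policy optimization [2, 3]. Its Gauss–Newton method moves the current control gain toward the greedy gain, and a full step gives Hewer's policy iteration (PI) [4]. In any implementation the update contains an error. Since each gain must be stabilizing before it can be evaluated, it matters how large this error may be.

Several sufficient conditions are available. Approximate PI is analyzed in [5], and input-to-state stability (ISS) results are given in [6–8]. Cui and Jiang [1] obtained explicit thresholds by Lyapunov's direct method. For a discrete-time plant with initial excess cost at most $h$, their Lemmas 5 and 6 allow gain errors of order $h^{-1/2}$. The closest converse result that we know is [9]. It gives matching bounds on the residual error near the optimum, and it does not concern the tolerable error for large $h$.

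There are two reasons to suspect that the dependence on $h$ can be removed. For continuous-time plants, the Gauss–Newton flow [10, Theorem 5.3] and the suitably damped Gauss–Newton method [11, Theorem 5.3] have a noise threshold that is valid for all stabilizing initial gains. Moreover, the discrete-time cost is in one respect better behaved, because it satisfies a global Polyak–Łojasiewicz inequality that fails in continuous time [2, 12].

We show that the dependence cannot be removed, and we find its exact order. All results assume a controllable plant, an input matrix of full column rank $m$, and positive definite weights. The contributions are as follows.

1. We give sufficient conditions whose ISS gain does not depend on $h$. For single-input plants, damping enlarges the tolerable error from order $h^{-1/2}$ to order $h^{-(n-1)/(2n-1)}$ (Theorem 1).
2. For every plant with $m<n$, we construct an initial gain and a small constant error that defeat all step-size rules at once (Theorem 2). The two theorems match, which classifies the noise margins by $m$ and $n$ (Theorem 3).
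3. For single-input plants, we show that the one-step stability bound of [1] is asymptotically sufficient for the whole iteration. For the double integrator it is asymptotically exact, including its constant (Theorem 4).

Section 2 formulates the problem. Sections 3 and 4 contain the sufficient conditions and the lower-bound constructions. Section 5 treats the example, and Section 6 concludes.

**Notations** $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the spectral norm, and $\|\Delta\|_\infty=\sup_i\|\Delta_i\|$. The smallest eigenvalue is $\underline\lambda(\cdot)$, the spectral radius is $\operatorname{spr}(\cdot)$, and $e_j$ is the $j$th unit vector. For $V\succeq0$, put $|x|_V^2=x^*Vx$. The unit circle $\mathbb T$ carries the normalized arc length $\mu$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(A,B,Q,R)$ and may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$, and $f\sim g$ if $f/g\to1$. Throughout,
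$$\alpha=\frac{n-1}{2n-1}.$$

## 2 Preliminaries and problem formulation

### 2.1 Policy iteration for discrete-time LQR

Consider the system and the cost
$$x_{k+1}=Ax_k+Bu_k,\qquad \sum_{k=0}^\infty\big(|x_k|_Q^2+|u_k|_R^2\big),\tag{1}$$
with $x_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The following assumption holds throughout.

**Assumption 1** $(A,B)$ is controllable, $\operatorname{rank}B=m$, $Q\succ0$ and $R\succ0$.

Put $q=\underline\lambda(Q)$ and $A_L=A-BL$. A gain $L$ is stabilizing if $\operatorname{spr}(A_L)<1$. Its cost matrix then solves $V_L=Q+L^{\mathrm T}RL+A_L^{\mathrm T}V_LA_L$. Define
$$S_L=R+B^{\mathrm T}V_LB,\qquad L'=S_L^{-1}B^{\mathrm T}V_LA,\qquad D_L=L'-L.$$
Thus $L'$ is the greedy gain and $D_L$ is the Gauss–Newton direction. Let $J(L)=\operatorname{Tr}V_L$, let $L^*$ be the optimal gain, and put $J^*=J(L^*)$. As in [1], set
$$\mathcal V(L)=J(L)-J^*,\qquad \mathcal L_h=\{L\text{ stabilizing}:\mathcal V(L)\le h\}.$$

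For all complex vectors $x$ and $u$, we have the standard identity
$$|x|_Q^2+|u|_R^2+|Ax+Bu|_{V_L}^2-|x|_{V_L}^2=|u+L'x|_{S_L}^2-|D_Lx|_{S_L}^2.\tag{2}$$
Indeed, as functions of $u$, both sides have the same quadratic part and the same minimizer, and both vanish at $u=-Lx$. We also use the following known facts.

**Lemma 1** *Let $L$ be stabilizing.*

1. [4] *$L'$ is stabilizing and $V_{L'}\preceq V_L$.*
2. [3] *$J$ is continuous on the open set of stabilizing gains, and each $\mathcal L_h$ is compact.*
3. [1, Lemma 3] *$\mathcal V(L)\le a\|D_L^{\mathrm T}S_LD_L\|$, where $a=\operatorname{Tr}\sum_{k\ge0}(A_{L^*}^k)^{\mathrm T}A_{L^*}^k\ge1$.*

### 2.2 Problem formulation

As in the perturbed descent model of [11], the error is added to the search direction.

**Procedure 1** (Inexact Gauss–Newton method) *From a stabilizing $L_0$, with step sizes $\eta_i>0$ and errors $\Delta_i$, set*
$$L_{i+1}=L_i+\eta_i(D_{L_i}+\Delta_i).\tag{3}$$

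For $\eta_i\equiv1$, which is the step size $1/2$ in the normalization of [1, 2], this is the inexact PI $L_{i+1}=L_i'+\Delta_i$. Two thresholds for it appear in [1, (37) and (44)]:
$$b_1(h)=\sqrt{\frac{q}{\|R\|+\|B\|^2(h+J^*)}},\qquad b(h)=\sqrt{\frac{h}{a(h+J^*)}}\;b_1(h).\tag{4}$$
Errors below $b_1(h)$ preserve stability for one step from $\mathcal L_h$. Errors below $b(h)$ give an ISS estimate whose gain grows like $h^2$.

**Definition 1** Let $h\ge1$, and let $\mathcal I\subset(0,\infty)$ be a set of permitted step sizes. The *noise margin* $r(h,\mathcal I)$ is the supremum of all $\delta\ge0$ with the following property. For each $L_0\in\mathcal L_h$ and each error sequence with $\|\Delta\|_\infty\le\delta$, there are steps $\eta_i\in\mathcal I$ for which all $L_i$ are stabilizing and $L_i\in\mathcal L_1$ for all large $i$.

The steps may be chosen with full knowledge of the plant and of all errors. An upper bound on $r$ therefore applies to every step-size rule. Our lower bounds on $r$ use only constant steps.

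**Problem 1** *What is the exact order of $r(h,\mathcal I)$ as $h\to\infty$, and when is it bounded away from zero?*

## 3 Robustness analysis

### 3.1 General and fully actuated plants

The first lemma adapts the Lyapunov argument of [1, Lemmas 5 and 6] to damped steps and removes $h$ from the ISS gain.

**Lemma 2** *There are $c_0,C_0>0$ with $C_0c_0^2\le1/2$ and the following property. If $h\ge1$, $L_0\in\mathcal L_h$, $\eta_i\equiv\eta\in(0,1]$ and $\delta=\|\Delta\|_\infty\le c_0h^{-1/2}$, then all $L_i$ lie in $\mathcal L_h$ and*
$$\mathcal V(L_i)\le\Big(1-\frac{\eta}{2a}\Big)^i\mathcal V(L_0)+C_0\delta^2.$$

*Proof* Put $\kappa=(\|R\|/J^*+\|B\|^2)/q$, so that $\|S_L\|\le\kappa qJ(L)$. Let $C_0=6a\kappa (J^*)^2$, and choose $c_0$ with $C_0c_0^2\le1/2$ and $4a\kappa c_0^2(1+J^*)\le1$.

Suppose $L=L_i\in\mathcal L_h$. Write $K=L_{i+1}$ and $\theta=\kappa\delta^2J(L)\le1/(4a)$. Since $K-L'=(1-\eta)(-D_L)+\eta\Delta_i$, identity (2) and convexity give
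$$A_K^{\mathrm T}V_LA_K-V_L+Q+K^{\mathrm T}RK\preceq\eta\Delta_i^{\mathrm T}S_L\Delta_i-\eta D_L^{\mathrm T}S_LD_L\preceq\eta\theta Q-\eta D_L^{\mathrm T}S_LD_L.$$
Because $\eta\theta<1$, the gain $K$ is stabilizing. Summing along the trajectories of $A_K$ yields
$$V_K-V_L\preceq\eta\theta V_K-\eta D_L^{\mathrm T}S_LD_L.$$
Taking traces and using Lemma 1, we obtain
$$(1-\eta\theta)\big(J(K)-J(L)\big)\le\eta\big(\theta J(L)-\mathcal V(L)/a\big).$$
Here $3/4\le1-\eta\theta\le1$, and
$$\theta J(L)\le2\kappa\delta^2(J^*)^2+2\kappa\delta^2\mathcal V(L)^2\le2\kappa\delta^2(J^*)^2+\frac{\mathcal V(L)}{2a}.$$
Therefore
$$\mathcal V(K)\le\Big(1-\frac\eta{2a}\Big)\mathcal V(L)+\frac\eta{2a}C_0\delta^2\le h.$$
Induction completes the proof. □

For a fully actuated plant, one full step removes the dependence on the initial cost.

**Lemma 3** *If $m=n$, there are $\delta_0>0$ and $h_0\ge1$ such that $L'+\Delta\in\mathcal L_{h_0}$ for every stabilizing $L$ and every $\|\Delta\|\le\delta_0$.*

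*Proof* Since $V_{L'}\preceq V_L$,
$$|x|_{V_{L'}}^2\le\min_u\big(|x|_Q^2+|u|_R^2+|Ax+Bu|_{V_L}^2\big)\le|x|_Q^2+|B^{-1}Ax|_R^2.$$
Hence all greedy gains lie in one compact sublevel set. A small closed neighborhood of that set is compact and consists of stabilizing gains, so $J$ is bounded on it. □

### 3.2 Single-input plants

In this subsection $m=1$. Define
$$\chi(z)=\det(I-zA),\qquad N(z)=z\operatorname{adj}(I-zA)B,$$
$$p_L(z)=\det(I-zA_L)=\chi(z)+LN(z).$$
A gain $L$ is stabilizing exactly when $p_L$ has no zero in $|z|\le1$. In that case $p_L(1)>0$.

Near $z=0$ we have $LN(z)=\chi(z)\sum_kLA^kBz^{k+1}$. By controllability and a dimension count, $L\mapsto LN$ is a linear bijection onto the real polynomials of degree at most $n$ that vanish at $0$. In particular $N\ne0$ on $\mathbb T$, and
$$\varphi=|N|_Q^2+R|\chi|^2$$
is continuous and positive there. For stabilizing $L$, put
$$f_L=\frac{p_{L'}-p_L}{p_L},\qquad w_L=\frac{\varphi}{S_L|p_L|^2}.$$

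The first identity below is a normalized form of Wilson's Newton iteration for spectral factorization [13]. See [14] for related Newton methods for the Riccati equation.

**Lemma 4** *For every stabilizing $L$,*
$$1+2\operatorname{Re}f_L=w_L\ \text{ on }\mathbb T,\qquad S_L=\int\frac{\varphi}{|p_L|^2}\,d\mu.\tag{5}$$
*Moreover, $|f_L(z)|\le(1-|z|)^{-1}$ for $|z|<1$, and $S_L\asymp J(L)$.*

*Proof* For $z\in\mathbb T$, take $x=N(z)$ and $u=\chi(z)$ in (2). Since $(I-zA)N=z\chi B$, we have $Ax+Bu=x/z$, and the terms with $V_L$ cancel. Thus
$$\varphi=S_L\big(|p_{L'}|^2-|p_{L'}-p_L|^2\big)=S_L|p_L|^2(1+2\operatorname{Re}f_L).$$
The function $f_L$ is analytic on the closed disk and vanishes at $0$. Hence $\int w_L\,d\mu=1$, which proves (5). For $k\ge1$, the $k$th Taylor coefficient of $f_L$ is $\int w_Lz^{-k}d\mu$, which has modulus at most one. This gives the bound on $f_L$.

The inequality $S_L\le CJ(L)$ was noted in Lemma 2. For the converse, the stabilizing gains form a bounded set, because the coefficients of $p_L$ are bounded. The matrix $\mathcal C_L=[B,A_LB,\dots,A_L^{n-1}B]$ is therefore bounded. Its determinant is nonzero and independent of $L$, so its inverse is bounded too. Using $A_L^{\mathrm T}V_LA_L\preceq V_L$, we obtain
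$$J(L)\le C\operatorname{Tr}(\mathcal C_L^{\mathrm T}V_L\mathcal C_L)\le CnB^{\mathrm T}V_LB\le CnS_L.\qquad\square$$

Thus $w_L$ is a probability density. The next lemma shows that it must be concentrated when the cost is large. This is the origin of the exponent $\alpha$.

**Lemma 5** *For every stabilizing $L$ and every $W>0$,*
$$\int\min\{w_L,W\}\,d\mu\le C\big(W^{2n-1}/S_L\big)^{1/(2n)}.$$

*Proof* Write $p_L=\prod_{j=1}^n(1-\lambda_jz)$ and $\lambda_j=|\lambda_j|\zeta_j$ with $\zeta_j\in\mathbb T$. On $\mathbb T$,
$$|1-\zeta_jz|\le|1-\lambda_jz|+1-|\lambda_j|\le2|1-\lambda_jz|.$$
Let $\omega(z)$ be the angular distance from $z$ to $\{\bar\zeta_1,\dots,\bar\zeta_n\}$. Then $|p_L(z)|\ge(\omega(z)/\pi)^n$. For any $\rho>0$, the set $\{\omega<\rho\}$ contributes at most $CW\rho$ to the integral. Its complement contributes at most $C\rho^{1-2n}/S_L$. Take $\rho=(WS_L)^{-1/(2n)}$. □

We now use the scalar $S_L$ as a Lyapunov function.

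**Lemma 6** *Let $L$ be stabilizing, $\eta\in(0,1]$ and $K=L+\eta(D_L+\Delta)$. Put*
$$\gamma=\|\Delta\|\sqrt{S_L/q},\qquad g=1-\frac\eta2+\frac{\eta w_L}2-\eta\gamma\sqrt{w_L}.$$

1. *If $g>0$ on $\mathbb T$, then $K$ is stabilizing and $S_K\le S_L\int w_Lg^{-2}d\mu$.*
2. *There are constants $c_1,\bar S>0$ with the following property. If $S_L\ge\bar S$ and $\gamma^2\le c_1\min\{\eta^{-1},S_L^{1/(2n-1)}\}$, then $K$ is stabilizing and $S_K\le(1-\eta/4)S_L$.*

*Proof* We have $p_K/p_L=1+\eta f_L+\eta\Delta N/p_L$, and $|\Delta N/p_L|\le\gamma\sqrt{w_L}$ on $\mathbb T$. By (5), $\operatorname{Re}(p_K/p_L)\ge g$ there. If $g>0$, the minimum principle shows that $p_K$ has no zero in the closed disk. Applying (5) to $K$ then proves part 1.

For part 2, put $W=c_2S_L^{1/(2n-1)}$. By Lemma 5, we can fix $c_2$ so small that
$$\int_{\{w_L\le W\}}w_L\,d\mu\le\frac1{32}.$$
Choose $\bar S$ so that $W\ge8$, and put $y=\min\{\eta W/4,2\}$. Then $2\eta\le y\le2$. With $c_1=\min\{1/4,c_2/32\}$, we also have $\eta\gamma^2\le y/8$.

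The inequality $\gamma\sqrt{w_L}\le\gamma^2+w_L/4$ now gives $g\ge1-3y/8+\eta w_L/4$. Hence $g\ge1-3y/8>0$ everywhere, and $g\ge1+5y/8$ where $w_L>W$. By part 1,
$$\frac{S_K}{S_L}\le\frac1{32}\Big(1-\frac{3y}8\Big)^{-2}+\frac{31}{32}\Big(1+\frac{5y}8\Big)^{-2}.$$
The right side is convex on $[0,2]$, equals $1$ at $y=0$, and is below $3/4$ at $y=2$. It is therefore at most $1-y/8\le1-\eta/4$. □

### 3.3 Sufficient conditions

The preceding lemmas combine into one ISS estimate.

**Theorem 1** *Under Assumption 1, there are $c,C>0$, independent of $h$ and $\eta$, with the following property. Let $h\ge1$, $L_0\in\mathcal L_h$, $\eta_i\equiv\eta\in(0,1]$ and $\delta=\|\Delta\|_\infty$. Suppose that one of these conditions holds:*

1. *$\delta\le ch^{-1/2}$;*
2. *$m=1$ and $\delta\le c\min\{(\eta h)^{-1/2},h^{-\alpha}\}$;*
3. *$m=n$, $\eta=1$ and $\delta\le c$.*

*Then all iterates of Procedure 1 are stabilizing, $C_0\delta^2\le1/2$, and*
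$$\mathcal V(L_i)\le C\Big(1-\frac\eta{4a}\Big)^i\mathcal V(L_0)+C_0\delta^2.\tag{6}$$

*Proof* Case 1 is Lemma 2.

In case 2, enlarge $\bar S$ so that $S_L\ge\bar S$ implies $J(L)\ge2J^*$, and hence $S_L\asymp\mathcal V(L)$. Choose $h_1\ge1$ so that $S_L<\bar S$ implies $L\in\mathcal L_{h_1}$. We have $S_{L_0}\le Ch$. Whenever $S_{L_i}\le S_{L_0}$, a sufficiently small $c$ ensures
$$\eta\gamma^2\le\frac{\eta\delta^2S_{L_i}}q\le c_1,\qquad \gamma^2S_{L_i}^{-1/(2n-1)}\le\frac{\delta^2S_{L_i}^{2\alpha}}q\le c_1.$$
By Lemma 6, $S_{L_i}$ contracts by the factor $1-\eta/4$ until it first falls below $\bar S$. Up to and including that index, $\mathcal V(L_i)\le C(1-\eta/4)^i\mathcal V(L_0)$. From that index on, Lemma 2 applies at level $h_1$, provided $c\le c_0h_1^{-1/2}$. This proves (6).

In case 3, take $c\le\min\{\delta_0,c_0h_0^{-1/2}\}$. If $L_0\in\mathcal L_{h_0}$, apply Lemma 2 directly. Otherwise Lemma 3 gives $\mathcal V(L_1)\le h_0\le\mathcal V(L_0)$, and Lemma 2 applies from $L_1$. □

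## 4 Limits of robustness

We now show that the orders in Theorem 1 cannot be improved. The next definition is a one-sided version of the linear-span restriction used in lower bounds for first-order methods [15].

**Definition 2** Fix a matrix $\Delta$. A finite or infinite sequence of stabilizing gains $L_0,L_1,\dots$ is a *$\Delta$-run* if
$$L_{i+1}=L_0+\sum_{j=0}^i\eta_{ij}(D_{L_j}+\Delta),\qquad\eta_{ij}\ge0.\tag{7}$$
We write $\tau_i=\sum_{j\le i}\eta_{ij}$.

Under the constant error $\Delta$, Procedure 1 generates a $\Delta$-run for as long as its iterates are stabilizing. The same holds if it is combined with nonnegative momentum, averaging of iterates, or backtracking from rejected trial gains.

### 4.1 Single-input plants

The first construction places one closed-loop pole near $-1$ and another, less close, near $+1$. The first pole dominates the cost, so the update barely corrects the second.

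**Lemma 7** *Let $1=m<n$. For all large $h$ and all $\eta_0\in[h^{-1/(2n-1)},1]$, there are $L_0\in\mathcal L_h$ and $\|\Delta_0\|\le C(\eta_0h)^{-1/2}$ for which $L_1$ is not stabilizing.*

*Proof* Let $0<t\le\min\{\eta_0,1/4\}$ and $s=\sqrt{\eta_0t}\in[t,1/2]$. Choose $L_0$ with
$$p_{L_0}(z)=\big(1-(1-s)z\big)\big(1+(1-t)z\big).\tag{8}$$
At each point of $\mathbb T$, both factors have modulus at most $2$, and one of them has modulus at least $1$. Also, $\int|1\pm(1-t)z|^{-2}d\mu=1/(t(2-t))$. Lemma 4 therefore gives $J(L_0)\asymp S_{L_0}\asymp1/t$.

Evaluating (5) at $z=1$ yields
$$p_{L_0'}(1)=\frac12\Big(p_{L_0}(1)+\frac{\varphi(1)}{S_{L_0}\,p_{L_0}(1)}\Big).\tag{9}$$
Since $p_{L_0}(1)\asymp s$,
$$0<d:=(1-\eta_0)p_{L_0}(1)+\eta_0p_{L_0'}(1)\le C(s+\eta_0t/s)=2Cs.$$
Choose $\Delta_0$ with $\Delta_0N(z)=-(d/\eta_0)z$. Then $p_{L_1}(1)=0$ and $\|\Delta_0\|\le C\sqrt{t/\eta_0}$.

Finally, take $t=C'/h$, with $C'$ large enough that $J(L_0)\le h$. This value of $t$ is admissible for large $h$, because $\eta_0\ge h^{-1/3}$. □

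To defeat every step size, we cluster all poles near $+1$.

**Lemma 8** *Let $m=1$. For all large $h$, there are $L_0\in\mathcal L_h$ and $\|\Delta\|\le Ch^{-\alpha}$ such that $J(L_i)\ge ch$ along every $\Delta$-run from $L_0$.*

*Proof* Let $0<\rho\le1/2$. For a polynomial $p$ of degree at most $n$, put
$$\|p\|_\rho=\max\{|p(z)|:z\in[1-2\rho,1-\rho]\}.$$
Rescaling about $z=1$ and using the equivalence of norms, we obtain $\Lambda\ge1$, depending only on $n$, with
$$\max_{|z-1|\le\rho}|p(z)|\le\Lambda\|p\|_\rho.\tag{10}$$
Put $M=3^n+3$ and $d=2\Lambda M\rho^{n-1}$. Define $L_0$ and $\Delta$ by
$$p_{L_0}(z)=\big(1-(1-\rho)z\big)^n,\qquad\Delta N(z)=-dz.$$
Then $p_{L_0}(1)=\rho^n$, $\|p_{L_0}\|_\rho\le(3\rho)^n$ and $\|\Delta\|\le C\rho^{n-1}$.

We claim that $\|p_{L_i}\|_\rho\le M\rho^n$ along every $\Delta$-run. Assume this for all $j\le i$, and put $g_j=p_{L_j'}-p_{L_j}=f_{L_j}p_{L_j}$. Lemma 4 gives $\|g_j\|_\rho\le M\rho^{n-1}\le d/2$, and (10) gives $|g_j(1)|\le d/2$. By (7),
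$$p_{L_{i+1}}=p_{L_0}+\sum_{j\le i}\eta_{ij}(g_j-dz).$$
Since $L_{i+1}$ is stabilizing,
$$0<p_{L_{i+1}}(1)\le\rho^n-\tau_id/2.$$
Hence $\tau_id\le2\rho^n$, and
$$\|p_{L_{i+1}}\|_\rho\le(3\rho)^n+\tfrac32\tau_id\le M\rho^n.$$
This proves the claim.

By (10), $|p_{L_i}|\le\Lambda M\rho^n$ on an arc of $\mathbb T$ of length at least $2\rho$. Lemma 4 therefore gives $J(L_i)\ge c\rho^{1-2n}$. On the other hand, $|1-(1-\rho)e^{\mathrm i\omega}|^2\ge c(\rho^2+\omega^2)$ for $|\omega|\le\pi$, so $J(L_0)\le C\rho^{1-2n}$. Take $\rho=C'h^{-1/(2n-1)}$, with $C'$ large enough that $J(L_0)\le h$. □

### 4.2 Multi-input plants

Now let $m\ge2$. We use a gain that couples one input channel to another with strength $1/\varepsilon$. Its cost has order $\varepsilon^{-2}$, and an error of order $\varepsilon$ in the reverse direction closes a destabilizing loop. The main task is to show that the Gauss–Newton direction cannot counteract this loop, whatever the weights are.

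By Brunovský's theorem [16], there are $F$, invertible $\Phi$ and $G$, and integers $\nu_1\ge\dots\ge\nu_m\ge1$ with sum $n$, such that $x=\Phi\xi$ and $u=-Fx+Gv$ transform (1) into
$$\xi_{j,1}^+=v_j,\qquad\xi_{j,k+1}^+=\xi_{j,k}\qquad(1\le j\le m,\ 1\le k<\nu_j).\tag{11}$$
Write (11) as $\xi^+=\bar A\xi+\bar Bv$, and put $\bar A_K=\bar A-\bar BK$.

For $\varepsilon\in(0,1]$, let $P_\varepsilon$ multiply the coordinates $\xi_{1,k}$ by $\varepsilon$, and let $U_\varepsilon$ multiply $v_1$ by $\varepsilon$. Both fix all other coordinates. The substitution $x=\Phi P_\varepsilon\xi$, $u=-Fx+GU_\varepsilon v$ again gives (11). Under it, the feedback $v=-K\xi$ corresponds to the gain and cost matrix
$$L=F+GU_\varepsilon KP_\varepsilon^{-1}\Phi^{-1},\qquad\bar V_K=P_\varepsilon\Phi^{\mathrm T}V_L\Phi P_\varepsilon.\tag{12}$$
With $\Pi\xi=(\xi_{2,1},\dots,\xi_{m,1})$, the transformed stage cost $\ell_\varepsilon$ satisfies
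$$c|\Pi\xi|^2\le\ell_\varepsilon(\xi,v)\le C(|\xi|^2+|v|^2)\tag{13}$$
uniformly in $\varepsilon$. Let $K'$ correspond to $L'$. Then $v=-K'\xi$ minimizes $\ell_\varepsilon(\xi,v)+|\bar A\xi+\bar Bv|^2_{\bar V_K}$. Both $\bar V_K$ and $K'$ depend on $\varepsilon$.

Define $\Gamma\in\mathbb R^{m\times n}$ and $\Theta\in\mathbb R^{m\times m}$ as follows.

- If $m<n$, so that $\nu_1\ge2$, let $(\Gamma\xi)_2=\xi_{2,1}-\xi_{1,2}$ and $(\Gamma\xi)_j=\xi_{j,1}$ for $j\ne2$. Let $\Theta=\operatorname{diag}(1,-1,\dots,-1)$.
- If $m=n$, let $\Gamma=I$ and $\Theta=\operatorname{diag}(1,-1,\dots,-1)+e_2e_1^{\mathrm T}$.

In both cases $\Gamma\bar B=I$. Put
$$K(t)=\Gamma\bar A-t\Theta\Gamma,\qquad K^\circ=K(1).$$
Then $\Gamma\bar A_{K(t)}=t\Theta\Gamma$, so $\ker\Gamma$ is invariant. The restriction of $\bar A_{K(t)}$ to it is nilpotent: along a trajectory in $\ker\Gamma$, every chain other than the second vanishes in finitely many steps, and then so does the second. The remaining eigenvalues are $\pm t$. Thus $K(t)$ is stabilizing for $0\le t<1$.

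The gain $K^\circ$ lies on the stability boundary, but the Gauss–Newton direction has a limit there.

**Lemma 9** *As $K\to K^\circ$ through stabilizing gains,*
$$\underline\lambda(\bar B^{\mathrm T}\bar V_K\bar B)\to\infty,\qquad K'-K\to\Theta\Gamma,$$
*uniformly in $\varepsilon\in(0,1]$.*

*Proof* Consider $\xi(k)=\bar A_{K^\circ}^k\bar Bv$, which satisfies $\Gamma\xi(k)=\Theta^kv$. For $j\ge3$ we have $\xi_{j,1}(k)=(-1)^kv_j$. For $k\ge1$, the coordinate $\xi_{2,1}(k)$ alternates between $v_1-v_2$ and $v_1+v_2$ if $m<n$, and between $v_1-v_2$ and $v_2$ if $m=n$. Hence
$$\sum_{k=1}^{2l}|\Pi\xi(k)|^2\ge cl|v|^2\qquad\text{for every }l\ge1.$$
For fixed $l$, this inequality persists with $c/2$ in place of $c$ when $K^\circ$ is replaced by a nearby $K$. With (13), this proves the first limit.

For $K$ near $K^\circ$, let $\mathcal X_K$ be the spectral subspace of $\bar A_K$ for the eigenvalues in $|\lambda|<1/2$. It depends continuously on $K$ and equals $\ker\Gamma$ at $K^\circ$. The resolvent is uniformly bounded on $|\lambda|=1/2$, so $|\bar A_K^k\xi|\le C2^{-k}|\xi|$ on $\mathcal X_K$. By (13),
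$$|\xi|_{\bar V_K}\le C|\xi|\qquad(\xi\in\mathcal X_K).\tag{14}$$

Since $\mathcal X_K$ is complementary to the range of $\bar B$, there is a unique gain $K^\sharp$ for which $\bar A_{K^\sharp}$ maps into $\mathcal X_K$. It does not depend on $\varepsilon$, and $K^\sharp\to\Gamma\bar A$. The minimizing property of $K'$, together with (13) and (14), gives
$$|\bar A_{K'}\xi|_{\bar V_K}^2\le\ell_\varepsilon(\xi,-K^\sharp\xi)+|\bar A_{K^\sharp}\xi|_{\bar V_K}^2\le C|\xi|^2.$$
By the triangle inequality, $|\bar B(K'-K^\sharp)\xi|_{\bar V_K}\le C|\xi|$. The first limit now forces $K'-K^\sharp\to0$. Therefore $K'-K\to\Gamma\bar A-K^\circ=\Theta\Gamma$. □

We next choose the error. If $m<n$, put $\bar\tau=\infty$ and $\beta=2$. If $m=n$, fix $\eta\in(0,1)$ and put $\bar\tau=(1+\eta)/2$ and $\beta=3/(1-\bar\tau)$. In the latter case, the constants in the next two lemmas may depend on $\eta$. Define
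$$E\xi=-\beta\xi_{2,1}e_1,\qquad H^\circ=\Theta\Gamma+E,\qquad\psi(K)=\det(I-\bar A_K).$$
Note that $\psi(K^\circ)=0$, and that $\psi(K)>0$ for every stabilizing $K$.

**Lemma 10** *There is $\sigma>0$ with the following property. Let $\|K-K^\circ\|\le\sigma$ and $\|H-H^\circ\|\le\sigma$, and let $\tau\in[0,\bar\tau]$ be finite. If $K+\tau H$ is stabilizing, then $\tau\le2\psi(K)$.*

*Proof* Under the gain $K^\circ+\tau H^\circ$, the vector $y=\Gamma\xi$ obeys
$$y^+=(1-\tau)\Theta y+\tau\beta\xi_{2,1}e_1.$$

If $m<n$, this gives the closed subsystem
$$y_1^+=(1-\tau)y_1+2\tau(y_2+\xi_{1,2}),\qquad\xi_{1,2}^+=y_1,\qquad y_j^+=(\tau-1)y_j\quad(j\ge2).$$
On the invariant subspace $\{y=0,\ \xi_{1,2}=0\}$, the closed loop agrees with $\bar A_{K^\circ}$ and is nilpotent. The characteristic polynomial is therefore
$$\lambda^{n-m-1}(\lambda+1-\tau)^{m-1}\big(\lambda^2-(1-\tau)\lambda-2\tau\big).\tag{15}$$
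Its quadratic factor equals $-\tau$ at $\lambda=1$, and $\psi(K^\circ+\tau H^\circ)=-\tau(2-\tau)^{m-1}$.

If $m=n$, direct computation gives
$$\psi(K^\circ+\tau H^\circ)=\tau(2-\tau)^{m-2}\big(2-\tau-\beta(1-\tau)\big)\le-\tau\qquad(0\le\tau\le\bar\tau).$$

In both cases, the closed loop has a real eigenvalue larger than $1$ for each finite $\tau\in(0,\bar\tau]$. Also, the derivative of $\psi$ at $K^\circ$ along $H^\circ$ is at most $-1$. By continuity, there are $\sigma>0$ and $\tau_*\in(0,\bar\tau)$ such that $\frac{d}{d\tau}\psi(K+\tau H)\le-1/2$ for $\tau\le\tau_*$. In this range, stability implies
$$0<\psi(K+\tau H)\le\psi(K)-\tau/2,$$
as required.

It remains to exclude $\tau\ge\tau_*$. With $s=\tau/(1+\tau)$, the gain $K+\tau H$ is not stabilizing if
$$\operatorname{spr}\big((1-s)\bar A_K-s\bar BH\big)>1-s.\tag{16}$$
At $(K^\circ,H^\circ)$, inequality (16) holds on the whole compact interval of $s$ that corresponds to $[\tau_*,\bar\tau]$. For $m<n$ this includes $s=1$, because by (15) the matrix in (16) has the eigenvalue $(\tau-1)/(\tau+1)=2s-1$. By uniform continuity, (16) persists on that interval after $\sigma$ is decreased. □

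**Lemma 11** *Let $m\ge2$. For all large $h$, there are $L_0\in\mathcal L_h$ and $\|\Delta\|\le Ch^{-1/2}$ with the following property. If $m<n$, then $J(L_i)\ge ch$ along every $\Delta$-run from $L_0$. If $m=n$, the same holds for every $\Delta$-run generated by Procedure 1 with steps $\eta_i\le\eta$.*

*Proof* By Lemma 9, there is $\sigma'\in(0,\sigma]$ such that every stabilizing $K$ with $\|K-K^\circ\|\le\sigma'$ satisfies
$$\|K'-K+E-H^\circ\|\le\sigma,\qquad\bar B^{\mathrm T}\bar V_K\bar B\succeq I\tag{17}$$
for all $\varepsilon$. Fix $K_0=K(t)$ with $t<1$ so close to $1$ that
$$\|K_0-K^\circ\|+2\psi(K_0)(\|H^\circ\|+\sigma)\le\sigma'.\tag{18}$$
If $m=n$, require also $2\psi(K_0)\le(1-\eta)/2$. The gain $K_0$ does not depend on $\varepsilon$.

Let $L_0$ correspond to $K_0$ under (12), and put
$$\Delta=GU_\varepsilon EP_\varepsilon^{-1}\Phi^{-1}=\varepsilon GE\Phi^{-1}.$$
Since (12) is affine in $K$, a $\Delta$-run takes the form
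$$K_{i+1}=K_0+\sum_{j\le i}\eta_{ij}(K_j'-K_j+E).$$

We show by induction that $\|K_i-K^\circ\|\le\sigma'$ and $\tau_{i-1}\le2\psi(K_0)$, where $\tau_{-1}=0$. Suppose this holds up to index $i$. By (17) and convexity, $K_{i+1}=K_0+\tau_iH$ for some $H$ with $\|H-H^\circ\|\le\sigma$. If $m=n$, we also have
$$\tau_i=\tau_{i-1}+\eta_i\le(1-\eta)/2+\eta=\bar\tau.$$
Lemma 10 gives $\tau_i\le2\psi(K_0)$, and (18) gives $\|K_{i+1}-K^\circ\|\le\sigma'$.

By (13), $\bar V_{K_0}$ is bounded uniformly in $\varepsilon$. Hence $J(L_0)\le C\varepsilon^{-2}$ by (12). By (12) and (17),
$$1\le|\bar Be_1|_{\bar V_{K_i}}^2=\varepsilon^2|\Phi\bar Be_1|_{V_{L_i}}^2\le C\varepsilon^2J(L_i).$$
Take $\varepsilon=C'h^{-1/2}$, with $C'$ large enough that $J(L_0)\le h$. □

### 4.3 Exact orders of the noise margin

Lemmas 8 and 11 together prove the main impossibility result.

**Theorem 2** *Let Assumption 1 hold with $m<n$. For all large $h$, there are a gain $L_0\in\mathcal L_h$ and a constant error with*
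$$\|\Delta\|\le\begin{cases}Ch^{-\alpha},&m=1,\\ Ch^{-1/2},&m\ge2,\end{cases}$$
*such that every gain of every $\Delta$-run from $L_0$ has cost $J\ge ch$.*

We can now answer Problem 1.

**Theorem 3** *Let Assumption 1 hold with $n\ge2$, and fix $\eta\in(0,1)$. For all large $h$, the margin $r(h,\mathcal I)$ has the following order, with constants depending on $(A,B,Q,R)$ and $\eta$.*

| Plant | $\mathcal I=\{1\}$ (PI) | $\mathcal I=\{\eta\}$ | $\mathcal I=(0,\eta]$ | $\mathcal I=(0,\infty)$ |
|---|---|---|---|---|
| $1=m<n$ | $h^{-1/2}$ | $h^{-1/2}$ | $h^{-\alpha}$ | $h^{-\alpha}$ |
| $1<m<n$ | $h^{-1/2}$ | $h^{-1/2}$ | $h^{-1/2}$ | $h^{-1/2}$ |
| $m=n$ | $1$ | $h^{-1/2}$ | $h^{-1/2}$ | $1$ |

*The entries equal to $1$ are also valid for $m=n=1$. Moreover, if $1=m<n$, then for all large $h$ and uniformly in $\eta\in(0,1]$,*
$$r(h,\{\eta\})\asymp\min\{(\eta h)^{-1/2},h^{-\alpha}\}.\tag{19}$$

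*Proof* All lower bounds on $r$ follow from Theorem 1. For the entries $h^{-\alpha}$, use the constant step $h^{-1/(2n-1)}$, at which the two terms in (19) coincide.

For the upper bounds, take $h$ so large that $ch>J^*+1$. Under the errors of Lemmas 8 and 11, every step sequence covered by those lemmas either produces a nonstabilizing gain or never reaches $\mathcal L_1$. Lemmas 7 and 8 thus give (19) and the first row. Lemma 11 gives the second row and the two middle entries of the third.

It remains to show that $r(h,(0,\infty))\le C$ when $m=n$. Take $\Delta=-3B^{-1}$ and $A_{L_0}=tI$, with a fixed $t\in(0,1)$ such that $q/(1-t^2)>J^*+1$. While the iterates are stabilizing,
$$\operatorname{Tr}A_{L_{i+1}}-\operatorname{Tr}A_{L_i}=\eta_i\big(\operatorname{Tr}A_{L_i'}-\operatorname{Tr}A_{L_i}+3n\big)>0.$$
Hence $\operatorname{spr}(A_{L_i})\ge t$. Evaluating $V_{L_i}$ on a corresponding unit eigenvector gives $J(L_i)\ge q/(1-t^2)$, so $\mathcal L_1$ is never reached. □

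In [1], the threshold for small-disturbance ISS may depend on $h$. The definition in [11, Definition 3.3] is stronger. It requires one threshold $d>0$ such that, for all stabilizing $L_0$ and all $\|\Delta\|_\infty<d$, the iterates remain stabilizing and satisfy an ISS estimate. The estimate is stated for a size function, that is, a continuous positive definite function with compact sublevel sets.

**Corollary 1** *Under Assumption 1, some step-size rule makes Procedure 1 small-disturbance ISS in the sense of [11] if and only if $m=n$.*

*Proof* If $m=n$, use case 3 of Theorem 1 with the size function $\mathcal V$. Conversely, the ISS estimate forces every trajectory with $\|\Delta\|_\infty\le d/2$ to enter one fixed compact set of stabilizing gains. The cost $J$ is bounded on that set. If $m<n$, this contradicts Theorem 2 for large $h$. □

**Remark 1** Damping has a different effect in each row of the table. It improves the exponent for one input, and the step $h^{-1/(2n-1)}$ is, up to a constant, the largest constant step in $(0,1]$ that attains the best order. It does not change the exponent when $1<m<n$. It destroys the uniform margin when $m=n\ge2$. For the discretized cart-pole in [1, Section 5], the margin has order $h^{-1/2}$ for PI and order $h^{-3/7}$ for the best step sizes.

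**Remark 2** These results concern errors in the gain. The error $\Delta$ is produced by adding $S_L\Delta$ to the off-diagonal block of the action-value matrix, which is a *relative* error of at most $\|\Delta\|$ in that matrix. We make no claim about the sharpness of the threshold on *absolute* errors of that matrix in [1, Theorem 1]. Also, Definition 2 does not cover methods that use other search directions or negative weights.

## 5 An example with the exact constant

For large $h$, the two thresholds in (4) differ by the factor $\sqrt a$. With one input, this factor can be removed, and no further improvement holds for all such plants.

**Theorem 4** *Under Assumption 1 with $m=1$,*
$$\liminf_{h\to\infty}\frac{r(h,\{1\})}{b_1(h)}\ge1.$$
*For the double integrator*
$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad Q=I,\qquad R=1,$$
*we have $r(h,\{1\})\sim b_1(h)\sim h^{-1/2}$.*

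*Proof* Fix $\theta\in(0,1)$, and let $L_0\in\mathcal L_h$ and $\|\Delta\|_\infty\le\theta b_1(h)$. In Lemma 6, with $L=L_0$ and $\eta=1$, we have $\gamma\le\theta$. Hence $g\ge(1-\theta)(1+w_{L_0})/2$, and $L_1$ is stabilizing. Since $w/(1+w)^2\le\min\{w,1\}$, Lemma 5 gives
$$S_{L_1}\le C(1-\theta)^{-2}S_{L_0}^{1-1/(2n)}.$$
Thus $L_1\in\mathcal L_{h'}$ with $h'=C(1-\theta)^{-2}h^{1-1/(2n)}$. For large $h$ we have $b_1(h)\le c_0(h')^{-1/2}$, so Lemma 2 applies from $L_1$. Letting $\theta\to1$ proves the first statement.

For the double integrator,
$$\chi=(1-z)^2,\qquad N=(z^2,\ z-z^2)^{\mathrm T},\qquad\varphi(1)=1,\qquad\varphi(-1)=21.$$
In particular, $p_L(1)$ is the first entry of $L$. Choose $L_0$ as in (8), now with $s=\sqrt{2t/21}$, and let $t\to0$. Write $S=S_{L_0}$ and $V=V_{L_0}$.

In (5), the half circle $\operatorname{Re}z\ge0$ contributes $O(1/s)$. On the other half, the Poisson kernel $t(2-t)|1+(1-t)z|^{-2}$ concentrates at $-1$. Therefore
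$$S\sim\frac{21}{8t},\qquad p_{L_0}(1)\sim2s\sim S^{-1/2}.$$
By (9), the first entry of $L_0'$ is also asymptotic to $S^{-1/2}$. An error that cancels this entry gives $p_{L_1}(1)=0$, so $L_1$ is not stabilizing.

It remains to compare $S$ with $\mathcal V(L_0)$. The vector $v=(1,-s)^{\mathrm T}$ is an eigenvector of $A_{L_0}$ for the eigenvalue $1-s$. Since $L_0$ is bounded, $|v|_V^2=O(1/s)$. From $e_1=v+se_2$ and $|e_2|_V^2=S-1$, we obtain
$$|e_1|_V^2\le2|v|_V^2+2s^2S=o(S).$$
Hence $\mathcal V(L_0)\sim S$. By continuity, each large $h$ equals $\mathcal V(L_0)$ for some $t$, and this $t$ tends to zero as $h\to\infty$. Consequently $r(h,\{1\})\le(1+o(1))h^{-1/2}$. Finally, $b_1(h)=(1+h+J^*)^{-1/2}\sim h^{-1/2}$. □

**Remark 3** Rounding alone produces this failure. Suppose the updated gain is rounded entrywise to the nearest multiple of any fixed quantum. For the initial gains above with $h$ large, its first entry rounds to zero, and stability is lost in one step.

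## 6 Conclusion

For controllable discrete-time plants with independent inputs and positive definite weights, we have determined how the tolerable gain error depends on the initial cost. The order $h^{-1/2}$ of Cui and Jiang is exact for PI on every underactuated plant. For such plants, step-size design improves the order only when there is a single input, and then exactly to $h^{-(n-1)/(2n-1)}$. A threshold valid for all stabilizing initial gains exists only under full actuation. Apart from Theorem 4, the dependence of the constants on the plant has not been optimized.
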